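# Sparse Restricted Boltzmann Machines, Long-Range Hidden Units, and the Lattice Laughlin State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann Machines can represent the lattice Laughlin state, but the known constructions for $N$ spins use of order $N^2$ weights. We determine, up to logarithmic factors, how much of this connectivity an approximation needs. We consider bosonic Laughlin states on the half-filled square lattice with open boundaries, and networks with arbitrary complex parameters in the $S^z$ basis. For any fixed overlap strictly between $0$ and $1$, we prove that $O(N\ln^7N)$ non-zero weights are sufficient and that $\Omega(N\sqrt{\ln N})$ are necessary. We also show that the number of hidden units whose range must exceed $R$ is $N/R^2$ up to logarithmic factors, for all $R$ up to a constant fraction of the side of the lattice. In particular, Entangled Plaquette States with plaquettes of diameter $R$ have overlap at most $Ce^{-cN/R^2}$ with the Laughlin state.

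## I. Introduction

A variational wave function is useful when it captures the correlations of a many-body state with few parameters. Restricted Boltzmann Machines (RBM) [1] differ from most Tensor Networks in that a hidden unit may couple spins at any distance. This freedom has a price, since the cost of a Monte Carlo step grows with the number of connections per spin.

Chiral topological states are a natural test of what these connections achieve. Glasser, Pancotti, August, Rodriguez and Cirac [2] identified short-range RBM as Entangled Plaquette States (EPS), and fully connected RBM as non-local String-Bond States (SBS). They wrote the lattice Laughlin state [3,4] as an RBM with one hidden unit per pair of spins. They also found numerically that far fewer fully connected units give an excellent approximation, whereas EPS and short-range RBM do not.

Related constructions appear in Refs. [5,6], and Pei and Clark [7] reduced the number of hidden units for any Jastrow factor to $N-1$. All these representations have of order $N^2$ non-zero weights. In other architectures, Huang and Moore [8] gave a quasi-local Boltzmann Machine for a chiral $p$-wave superconductor, and Cirac and Trivedi [9] approximated projected Chern insulators by Projected Entangled Pair States of polynomial bond dimension.

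On the side of obstructions, Shen and Wang [10] observed that distant spin exchanges in the Laughlin state are coupled through a cross ratio. They bounded the fidelity of row-and-column SBS through the Schmidt rank that remains when some spins are fixed. Our lower bounds start from the same two observations.

In this work we lower the number of weights from $N^2$ to $N$ times a power of $\ln N$, at inverse-polynomial global error. The phase is compressed by modular arithmetic. The modulus is compressed by using the rigidity of the Laughlin plasma. We then prove that a linear number of weights is not enough, and that the construction uses a nearly optimal number of long-range units at every length scale.

Section II introduces the states. Section III contains the construction and Section IV the lower bounds. Technical estimates are proved in the appendices.

## II. Boltzmann Machines and the lattice Laughlin state

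### A. Wave functions

The spins $s_i=\pm1$ sit at the points $z_i\in\mathbb Z+i\mathbb Z$ of an $L\times L$ square, with $L$ even and $N=L^2$. For a fixed even integer $q\ge2$, the Laughlin state is

$$\psi(s)=\delta_s\prod_k e^{i\theta_ks_k}\prod_{i<j}(z_i-z_j)^{q s_is_j/4}.\tag{1}$$

Here $\delta_s$ restricts to neutral configurations, $\sum_is_i=0$, and the $\theta_k$ are arbitrary real numbers. The state studied in Ref. [2] has $q=2$. We write

$$\mathcal O(\phi)=\frac{|\langle\phi|\psi\rangle|}{\|\phi\|\,\|\psi\|}.$$

Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $q$.

An RBM is a multiple of

$$\phi(s)=e^{\sum_ia_is_i}\prod_{m=1}^M\cosh\Big(b_m+\sum_iw_{mi}s_i\Big),$$

with complex parameters. Unit $m$ is connected to spin $i$ if $w_{mi}\neq0$. The *size* of a unit is the number of spins connected to it, and its *range* is the diameter of this set. An EPS of range $R$ is a product of arbitrary functions, each depending on a set of spins of diameter at most $R$.

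### B. Three elementary RBM

*Trigonometric polynomials.* Let $X$ be an affine function of the spins. A polynomial of degree $d$ in $e^{iX}$ is an RBM with at most $d$ units, since it splits into linear factors and

$$e^{iX}+e^b=2e^{(iX+b)/2}\cosh\frac{iX-b}{2}.$$

Negative powers of $e^{iX}$ only change the visible biases.

*The neutrality constraint.* For the integer $X=\frac12\sum_is_i$ we have

$$\delta_s=\prod_{j=1}^{\lceil\log_2N\rceil}\cos(\pi X/2^j).\tag{2}$$

Indeed, if $X$ is an odd multiple of $2^{j-1}$, the $j$th factor vanishes.

*Jastrow factors.* As shown in Ref. [7],

$$e^{\sum_{i<j}c_{ij}s_is_j}=\lim_{S\to\infty}\prod_{i<N}2e^{-S}\cosh\Big(Ss_i+\sum_{j>i}c_{ij}s_j\Big).\tag{3}$$

A Jastrow factor of range $R\ge1$ is thus approximated arbitrarily well by $N-1$ units, with $O(R^2)$ connections per spin.

### C. The Laughlin state as a Coulomb gas

Set $\beta=q/8$, $V_{ij}=-\ln|z_i-z_j|$ and $V_{ii}=\ln4$. Then $|\psi(s)|\propto\delta_se^{-\beta s^TVs}$.

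For a real vector $v$ with zero sum, let $\mu_v$ be the measure that spreads the charge $v_i$ uniformly on the circle of radius $1/4$ around $z_i$. Its potential

$$U_v(z)=-\sum_iv_i\ln\max(|z-z_i|,1/4)$$

satisfies $-\Delta U_v=2\pi\mu_v$, $U_v(z_i)=(Vv)_i$ and $U_v(\infty)=0$. The mean value property and an integration by parts give

$$v^TVv=\frac1{2\pi}\int|\nabla U_v|^2\ge0.\tag{4}$$

Exchanging $s_i=1$ with $s_j=-1$ changes $s^TVs$ by

$$-4\big[(Vs)_i-(Vs)_j\big]+8\ln(4|z_i-z_j|).\tag{5}$$

We also need a maximum principle. For every neutral configuration,

$$\sup_z|U_s(z)|\le\max_{s_i=1,\ s_j=-1}\big[(Vs)_i-(Vs)_j\big]+2\ln4.\tag{6}$$

To see this, note that $U_s$ is continuous on the Riemann sphere and subharmonic away from the positive circles. It therefore attains its maximum $U_*$ on a positive circle, say around $z_i$. The function

$$U_*-U_s(z)-\ln\max(|z-z_i|,1/4)$$

is non-negative and harmonic for $|z-z_i|<3/4$, and equals $\ln4$ at the maximum point. By Harnack's inequality it is at most $2\ln4$ at $z_i$, so $(Vs)_i\ge U_*-\ln4$. The minimum is treated in the same way, and Eq. (6) follows because $U_s(\infty)=0$.

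## III. The Laughlin state is approximated by a sparse RBM

Let $0<\varepsilon\le1/2$ and $p=\ln(N/\varepsilon)$. We prove two statements about the state (1).

**Result 1.** *There is an RBM with $\mathcal O\ge1-\varepsilon$ that has $N+O(N/p+p^7)$ hidden units, and in which every spin is connected to $O(p^7)$ units.*

**Result 2.** *For every $R\ge1$, overlap $1-\varepsilon$ is reached by the product of a Jastrow factor of range $R$ and an RBM with $O(p^6N/R^2+p^7)$ hidden units. Every spin is connected to $O(p^7)$ of these units.*

Result 1 follows from Result 2, applied with error $\varepsilon/2$ and $R^2=p^7$, and from Eq. (3).

To prove Result 2, put $P=\lceil C_0p\rceil$ with $C_0$ a large constant. We call a quantity *negligible* if it is at most $C(NP)^Ce^{-P/2}$, with $C$ independent of $C_0$. By choosing $C_0$ last, such quantities can be made smaller than any fixed power of $\varepsilon/N$.

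We may assume $\sqrt{8P}\le R\le2L$. For $R>2L$, Eq. (2) suffices. For $R<\sqrt{8P}$, we use the case $R=\sqrt{8P}$ and convert its Jastrow factor by Eq. (3).

### A. The phase is compressed by modular arithmetic

Put $n_i=(1+s_i)/2$. Up to one-body factors, the phase of $\psi$ is

$$\exp\Big[iq\sum_{i<j}n_in_j\arg(z_i-z_j)\Big].$$

Since $q$ is even, this depends neither on the branch of the argument nor on the ordering of the sites.

We group the pairs as in the fast multipole method [11]. Cover the lattice by nested grids of boxes of side $2^k\lfloor R/3\rfloor$, $k\ge0$. Two sites whose smallest boxes touch or coincide are at distance at most $R$, and their phase goes into the Jastrow factor. Every other pair of sites lies in a unique pair of equal boxes that do not touch but whose parents do. There are $O(N/R^2)$ such pairs of boxes, and each spin belongs to $O(P)$ of them.

For $z,w$ in two such boxes with centers $z_0,w_0$, put $u=(z-z_0)/(z_0-w_0)$ and $v=(w-w_0)/(z_0-w_0)$. Then $|u|,|v|\le8^{-1/2}$, and modulo $2\pi i$

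$$\ln(z-w)=\ln(z_0-w_0)+\ln(1-v)-\sum_{l\ge1}\frac{(-2u)^l}{l\,(2-2v)^l}.$$

Keeping $2P$ terms gives an error $O(e^{-P})$. Up to this error, $\arg(z-w)$ is thus a sum of $O(P)$ products $a(z)b(w)$ of bounded real functions.

Each product is treated with the Chinese remainder theorem, a standard device for shallow circuits [12]. Let $\Pi\ge e^{2P}$ be the product of the first $2P$ odd primes, each of which is $O(P\ln P)$. Round $\sqrt\Pi\,q\,a(z_i)/2\pi$ and $\sqrt\Pi\,b(z_j)$ to integers $\alpha_i$ and $\alpha'_j$. Up to a negligible error, the required factor is $e^{2\pi iXX'/\Pi}$, where $X=\sum\alpha_in_i$ and $X'=\sum\alpha_j'n_j$ are summed over the two boxes.

There are integers $c_\ell$ with $1/\Pi\equiv\sum_\ell4c_\ell/\ell\pmod1$, the sum running over the primes dividing $\Pi$. Therefore

$$e^{2\pi iXX'/\Pi}=\prod_\ell e^{2\pi ic_\ell(X+X')^2/\ell}\;e^{-2\pi ic_\ell(X-X')^2/\ell}.$$

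Each factor depends only on $X\pm X'$ modulo $\ell$. By interpolation it is a polynomial of degree less than $\ell$ in $e^{2\pi i(X\pm X')/\ell}$, and it costs fewer than $\ell$ units.

A pair of boxes thus costs $O(P^4)$ units. The phase is reproduced with negligible error on every configuration, using $O(P^4N/R^2)$ units and $O(P^5)$ connections per spin.

### B. The modulus is a product of Gaussians

For $0\le j<2P^2$ let $\tau_j=2^{j/P}$, and let $\mathcal G_j$ be the square grid of spacing $\sqrt{\tau_j/P}$. A *mode* of level $j$ is a pair $m=(j,y)$ with $y\in\mathcal G_j$. It measures the smoothed charge

$$X_m(s)=\sum_{i:\ |z_i-y|^2\le P\tau_j}e^{-|z_i-y|^2/\tau_j}\,s_i .$$

Modes whose sum is empty are discarded. Appendix A shows that for all vectors with zero sum

$$s^TVs=s^TQs+\gamma\sum_mX_m(s)^2,\qquad\gamma=\frac{\ln2}{\pi P^2}.\tag{7}$$

Here $Q$ is real symmetric with $\|Q\|\le C$, and $|Q_{ik}|\le Ce^{-|z_i-z_k|^2/2}$ up to a negligible term.

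Let $j_0$ be the largest integer with $4P\tau_{j_0}\le R^2$, so that $j_0\ge P$. We call a mode *low* if $j<j_0$ and *high* otherwise. The low modes form a Jastrow factor of range $R$.

Each high mode will be replaced by hidden units that reproduce $e^{-\beta\gamma X_m^2}$ with a small *additive* error. This puts a cap on the energy cost of a large charge fluctuation. We must therefore show that such fluctuations remain rare after the replacement.

### C. Every configuration has a rigid partner

For a neutral $s$, choose a neutral configuration $t$ that minimizes $t^TVt+4Pk$, where $2k$ is the number of sites at which $s$ and $t$ differ. We take $C_0$ large enough that $P\ge4\ln(6L)$.

An exchange of two spins of $t$ increases $k$ by at most one. Minimality and Eq. (5) give $(Vt)_i-(Vt)_j\le3P/2$ whenever $t_i=1$ and $t_j=-1$. By Eq. (6), $|U_t|\le2P$ everywhere.

For the Gaussian $f(z)=e^{-|z-y|^2/\tau_j}$ we then have

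$$\int f\,d\mu_t=-\frac1{2\pi}\int U_t\,\Delta f=O(P),$$

because $\int|\Delta f|$ does not depend on $\tau_j$. Replacing the circle averages of $f$ by its values at the centers changes this by $O(\sum_i\sup_{|z-z_i|\le1/4}|\Delta f|)=O(1)$, since $\tau_j\ge1$. Truncating $f$ has a negligible effect. Thus

$$|X_m(t)|\le Y:=C_1P\quad\text{for all modes }m.\tag{8}$$

If moreover $s_i=-t_i$ and $s_j=-t_j$, the exchange lowers $k$ by one. Minimality then gives $(Vt)_j-(Vt)_i\ge P/2$. Summing over a pairing of the differing sites, we obtain

$$(s-t)^TVt\ge Pk.\tag{9}$$

Arguments that move a charge and apply a maximum principle are known for continuum Coulomb gases [13,14], as is the logarithmic size of the potential [15]. Equation (9) is what makes this rigidity stable under our change of the energy.

### D. Capping the energy of the high modes is harmless

Set $X_0=32PY$. Let $e_m=X_m(s)^2$ for low modes and $e_m=\min(X_m(s)^2,X_0^2)$ for high modes. We claim that the capped energy obeys

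$$\hat E(s):=s^TQs+\gamma\sum_me_m\ \ge\ t^TVt+Pk.\tag{10}$$

Call a mode *large* if $|X_m(s)|>X_0$. Let $\nu$ be the number of large high modes. Let $\Sigma_{\rm high}$ and $\Sigma_{\rm low}$ be the sums of $|X_m(s)|$ over the large high and the large low modes. A very large charge at one scale forces large modes at smaller scales, and Appendix A makes this precise:

$$\Sigma_{\rm high}\le4P\,(4X_0\nu+\Sigma_{\rm low}).\tag{11}$$

Consider $e_m-2X_m(t)X_m(s)+X_m(t)^2$. For a mode that is not large, this is a square. By Eqs. (8) and (11), its sum over the large modes is at least

$$X_0^2\nu+X_0\Sigma_{\rm low}-2Y(\Sigma_{\rm high}+\Sigma_{\rm low})\ge X_0\nu(X_0-32PY)+\Sigma_{\rm low}(X_0-10PY)\ge0.$$

Using Eq. (7) and $\|s-t\|^2=8k$, we get

$$\hat E(s)\ge t^TVt+2(s-t)^TVt-8k\|Q\|.$$

Equation (10) now follows from Eq. (9).

Appendix B constructs a function $F(X)$, made of $O(P^3)$ hidden units, with

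$$|F(X)-e^{-\beta\gamma X^2}|\le e^{-P}e^{-\beta\gamma X_0^2}\qquad\text{for }|X|\le N.\tag{12}$$

Let $\Psi(s)$ be obtained from $e^{-\beta s^TVs}$, factorized by Eq. (7), by substituting $F(X_m)$ for the Gaussian of each high mode. There are $O(NP^4)$ modes.

If $k=0$, then $s=t$, and Eqs. (8) and (12) show that $\Psi(s)$ has negligible relative error. If $k\ge1$, we use $|\Psi(s)|\le2e^{-\beta\hat E(s)}$ and $e^{-\beta s^TVs}\le e^{-\beta\hat E(s)}$. At most $N^{2k}$ configurations share a given $t$ and $k$, so Eq. (10) gives

$$\sum_{s:\,k\ge1}\big|\Psi(s)-e^{-\beta s^TVs}\big|^2\le9\sum_te^{-2\beta t^TVt}\sum_{k\ge1}N^{2k}e^{-2\beta Pk}.$$

Since $\beta\ge1/4$, this is a negligible fraction of the squared norm. Finally we delete the entries of $Q$ at distance greater than $R\ge\sqrt{8P}$, which changes every amplitude by a negligible relative amount.

It remains to count. A spin belongs to $O(P^2)$ modes per level, hence to $O(P^4)$ modes and $O(P^7)$ units. Level $j$ has $O(PN/\tau_j+P^2)$ modes. The high levels together therefore have $O(P^3N/R^2+P^4)$ modes and $O(P^6N/R^2+P^7)$ units. Multiplying by the phase and by Eq. (2) proves Result 2.

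## IV. How much connectivity is necessary

The bounds below hold even if the neutrality constraint is supplied for free, as it is in Monte Carlo sampling. Note that $\mathcal O(\phi)\le\mathcal O(\delta_s\phi)$.

### A. Distant regions stay entangled when the other spins are fixed

Let $\ell$ be a large constant integer, and let $r$ be a multiple of $\ell$ with $r_0\le r\le L/4$, where $r_0$ is another large constant. Place in the lattice a rectangular array of

$$n=\lfloor L/4r\rfloor\lfloor L/r\rfloor\ge N/16r^2$$

cells. Each cell is a row of four $r\times r$ squares, of which the first is labelled $A$ and the third $B$. From now on "square" means one of these $2n$ labelled squares. Every $A$ site is at distance greater than $r$ from every $B$ site.

Divide each square into $\ell\times\ell$ blocks. In each block, independently, choose a uniformly random nearest-neighbor pair, which we call a *dimer*. Sample $s$ from $|\psi|^2$. A dimer $(i,j)$ is *soft* if $s_i\ne s_j$ and $|(Vs)_i-(Vs)_j|\le T_1$. Appendix C proves the following for suitable constants $\ell,r_0,T_1$ and $\kappa>0$.

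(S) *With probability at least $1-2e^{-n}$, all but $3n/100$ squares contain at least $3\kappa r^2$ soft dimers.*

Now *retain* some of the dimers, by a rule that may be random but does not depend on $s$. Suppose that, for some $\rho>0$:

(a) With probability at least $1-\alpha$, all but $n/10$ squares contain at least $\rho r^2$ soft retained dimers.

(b) Whenever the spins outside the retained dimers are fixed, $\phi$ has Schmidt rank at most $\chi$ between $A$ and $B$.

Appendix D shows that under these conditions

$$\mathcal O(\delta_s\phi)\le\sqrt{3\alpha+3e^{-n}}+C\chi^{1/4}e^{-c\rho^2n}.\tag{13}$$

The origin of the exponent is simple. Exchanges on two dimers at distance $r$ are coupled with strength of order $r^{-2}$, and a cell contains $\rho^2r^4$ such pairs. The squared couplings thus add up to order $\rho^2$ per cell, however large $r$ is.

### B. Of order $N/R^2$ long-range hidden units are necessary

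**Result 3.** *If $R\ge1$ and $\phi$ is a sum of $\chi$ EPS of range $R$, then*

$$\mathcal O(\delta_s\phi)\le C\chi^{1/4}e^{-cN/R^2}.\tag{14}$$

Take for $r$ the smallest multiple of $\ell$ with $r\ge\max(R,r_0)$. If $r>L/4$, the bound is trivial for large $C$. Otherwise we retain all dimers. Condition (a) holds by (S), with $\rho=3\kappa$ and $\alpha=2e^{-n}$. Condition (b) holds because no plaquette meets both $A$ and $B$. Equation (13) then gives the result.

An RBM with $M_R$ units of range greater than $R$ is a sum of $2^{M_R}$ EPS of range $R$. Reaching overlap $f$ therefore requires

$$M_R\ge cN/R^2-C\ln(2/f),$$

however many short-range units are present. Conversely, a Jastrow factor of range $R$ is an RBM with one unit of range at most $R$ per pair [2]. Result 2 thus matches this bound up to a factor $O(\ln^7N)$, for fixed $0<f<1$ and $1\le R\le c_fL$.

For $\chi=1$, Eq. (14) says that an EPS needs plaquettes of diameter proportional to $L$ to keep a fixed overlap. With plaquettes of fixed diameter, the overlap is exponentially small in $N$. The bound also applies to an EPS multiplied by diagonal SBS strings, with $\chi$ the product of their bond dimensions.

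### C. A linear number of weights is not enough

**Result 4.** *There is $c>0$ such that every RBM with at most $cN\sqrt{\ln N}$ non-zero weights has $\mathcal O(\delta_s\phi)=O((\ln N)^{-1/4})$.*

Let $N$ be large, $D=\lfloor\frac14\sqrt{\log_2N}\rfloor$ and $\eta=\kappa/3200$. Suppose that there are at most $\eta DN$ non-zero weights.

Sort the units by size into the intervals $[S,128^DS)$, where $S=128^{Dk}$ and $0\le k<D$. The units in one of these intervals carry at most $\eta N$ weights. Fix this $S$, and note that $S\le N^{7/16}$. Call a unit *small*, *medium* or *big* according to whether its size is below, in or above the interval.

Call a spin *blocked* if it is connected to a medium unit or to more than $D$ units. At most $2\eta N$ spins are blocked.

Let $r$ be the smallest multiple of $\ell$ with $r^2\ge D^24^DS$, so that $r_0\le r\le L/4$. Following an idea that goes back to Hansel [16], give each small unit an independent uniform label $A$ or $B$. Retain a dimer if neither of its spins is blocked and all small units connected to it carry the label of its square.

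Once the other spins are fixed, only big units can couple $A$ to $B$. Hence (b) holds with

$$\log_2\chi\le\frac{\eta DN}{128^DS}.$$

We now check (a). At most $n/100$ squares contain more than $\kappa r^2$ blocked spins. On the event in (S), all but $4n/100$ squares therefore contain at least $2\kappa r^2$ soft dimers without blocked spins.

Condition on $s$ and on the dimers, and let $I$ count the soft retained dimers in such a square. A dimer without blocked spins is retained with probability at least $4^{-D}$, so $\mathbb EI\ge2\kappa r^24^{-D}$. Its retention is independent of that of all but $2DS$ dimers, so $\operatorname{Var}I\le2DS\,\mathbb EI$. Chebyshev's inequality gives

$$\Pr(I<\mathbb EI/2)\le4/(\kappa D).$$

By Markov's inequality, the probability that this happens in more than $n/20$ squares is $O(1/D)$.

Thus (a) holds with $\alpha=O(1/D)$ and $\rho=\kappa4^{-D}$, and

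$$\rho^2n\ge\frac{cN}{D^2\,64^DS}.$$

This grows as a power of $N$, and $\log_2\chi=o(\rho^2n)$. Equation (13) gives $\mathcal O(\delta_s\phi)=O(D^{-1/2})$, as claimed.

## V. Conclusion

For bosonic Laughlin states on the half-filled square lattice, the advantage of non-local RBM observed in Ref. [2] persists at large sizes, but it does not require full connectivity. At fixed overlap, about $N/R^2$ hidden units must reach beyond distance $R$, and polylogarithmically many connections per spin are enough. An amplitude ratio for a spin exchange then involves only polylogarithmically many units.

The optimal number of weights lies between $N(\ln N)^{1/2}$ and $N(\ln N)^7$, up to constants, and we have not determined the exponent. The construction is asymptotic and is not meant to compete with numerical optimization on small lattices. The lower bounds concern the global overlap in the $S^z$ basis, and they leave room for short-range states that reproduce local observables well.

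## Appendix A: Gaussian decomposition of the Coulomb energy

Poisson summation gives, for $k=1,2$ and every $z$,

$$\sum_{y\in\mathcal G_j}e^{-k|z-y|^2/\tau_j}=\frac{\pi P}{k}\big(1+O(e^{-P})\big).\tag{A1}$$

Completing the square, we deduce

$$\frac2{\pi P}\sum_{y\in\mathcal G_j}e^{-|z-y|^2/\tau_j}e^{-|w-y|^2/\tau_j}=e^{-|z-w|^2/2\tau_j}+O(e^{-P}).\tag{A2}$$

By Eq. (A1), this remains true if any of the three Gaussians is set to zero where it is smaller than $e^{-P}$.

*Proof of Eq. (7).* We discretize Frullani's integral for the logarithm, as is usual for sums of Gaussians [17]. With $h=(\ln2)/P$ and $\tau_j=e^{jh}$ for all integers $j$,

$$-\ln d=\frac h2\sum_{j\in\mathbb Z}\big(e^{-d^2/2\tau_j}-e^{-1/2\tau_j}\big)+O(e^{-P}),$$

uniformly in $d>0$. The error follows from Poisson summation. As a function of $\ln\tau$, the summand has a Fourier transform bounded by $2|\Gamma(i\omega)|\le Ce^{-\pi|\omega|/2}$ for $|\omega|\ge1$, and this is evaluated at the non-zero multiples of $2\pi/h$.

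Take $d=|z_i-z_k|$. The terms with $j\ge2P^2$ are negligible. The other subtracted terms form a constant matrix, which does not contribute on vectors with zero sum. By Eq. (A2), the Gaussians with $0\le j<2P^2$ give the off-diagonal entries of the quadratic form $\gamma\sum_mX_m^2$, up to a negligible error.

Define $Q$ as the exact remainder after subtracting this form and the constant matrix from $V$. Up to negligible terms,

$$Q_{ik}=\frac h2\sum_{j<0}e^{-d^2/2\tau_j}\le e^{-d^2/2}\qquad(i\neq k),$$

$$Q_{ii}=\ln4+\frac h2\sum_{j<0}e^{-1/2\tau_j}-\frac h2\sum_{0\le j<2P^2}\big(1-e^{-1/2\tau_j}\big)=O(1).$$

The absolute row sums are bounded, so $\|Q\|\le C$.

*Proof of Eq. (11).* Since $\tau_{j+P}=2\tau_j$, Eq. (A2) implies

$$|X_{(j+P,w)}|\le1+\sum_{y\in\mathcal G_j}K(w,y)\,|X_{(j,y)}|,\qquad K(w,y)=\frac{2}{\pi P}e^{-|w-y|^2/\tau_j}.$$

By Eq. (A1), the sum of $K$ over $y\in\mathcal G_j$ is at most $3$, and its sum over $w\in\mathcal G_{j+P}$ is $1+O(e^{-P})$.

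Let $\nu_j$ be the number of large modes of level $j$, and $\Sigma_j$ the sum of their absolute values. Summing over the large modes of level $j+P$, and separating the large $y$ from the others, gives

$$\Sigma_{j+P}\le4X_0\nu_{j+P}+\big(1+O(e^{-P})\big)\Sigma_j .$$

Iterate this from a high level until a low level is reached, which is possible because $j_0\ge P$. The accumulated factor is at most $2$. Each residue class modulo $P$ contains $2P$ levels, so summing over all high levels gives Eq. (11).

## Appendix B: Gaussians are approximated by small RBM

Put $x=\sqrt{\beta\gamma}\,X$, so that $|x|\le N$ for large $C_0$. Put $W^2=\beta\gamma X_0^2+2P=O(P^2)$. The periodized Gaussian is

$$\sum_ke^{-(x-4Wk)^2}=\frac{\sqrt\pi}{4W}\sum_ke^{-(\pi k/4W)^2}e^{i\pi kx/2W}.$$

Let $\vartheta(x)$ be its Fourier series truncated to $|k|\le2W^2$. Then $\vartheta=O(1)$ everywhere, and $\vartheta(x)=e^{-x^2}+O(e^{-W^2})$ for $|x|\le2W$.

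To remove the periodic images, let $g(\theta)$ be the probability of a majority of heads in $\lceil8W^2\rceil$ tosses of a coin with heads probability $\cos^2(\theta/2)$. This is a trigonometric polynomial of degree $O(W^2)$ with values in $[0,1]$. By Hoeffding's inequality, $g\ge1-e^{-W^2}$ for $|\theta|\le\pi/3$, and $g\le e^{-W^2}$ for $2\pi/3\le|\theta|\le4\pi/3$. Define

$$F=\vartheta(x)\prod_{j=0}^{\lceil\log_2N\rceil}g\Big(\frac{\pi x}{3\cdot2^jW}\Big).$$

For $|x|\le W$, the product over $j$ is $1-O(Pe^{-W^2})$. For $W\le|x|\le2W$, we have $\vartheta=O(e^{-W^2})$. For $2W\le|x|\le N$, one of the factors $g$ is at most $e^{-W^2}$.

In all three cases $|F-e^{-x^2}|=O(Pe^{-W^2})$, which implies Eq. (12). By Section II B, $F$ uses $O(W^2\ln N)=O(P^3)$ units.

## Appendix C: Soft dimers are abundant

*The coupling matrix is bounded.* Consider any family of disjoint dimers. For $a=(i,j)$ and $b=(k,l)$, set $J_{aa}=0$ and

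$$J_{ab}=\frac q4\operatorname{Log}\frac{(z_i-z_k)(z_j-z_l)}{(z_i-z_l)(z_j-z_k)}=\frac q4\,\frac{(z_i-z_j)(z_k-z_l)}{(z_i-z_k)^2}+O(|z_i-z_k|^{-3}).\tag{C1}$$

The Beurling transform, with principal-value kernel $-1/[\pi(z-w)^2]$, is an isometry of $L^2(\mathbb C)$ [18]. Its matrix elements between indicator functions of distinct unit squares equal $-1/[\pi(z_i-z_k)^2]+O(|z_i-z_k|^{-3})$. The error is summable, so the lattice kernel $(z_i-z_k)^{-2}$ is bounded on $\ell^2$. Hence $\|J\|\le C$, uniformly in the family.

Let $G$ be the matrix whose columns are the differences $\mathbf e_i-\mathbf e_j$ of unit vectors, one per dimer. Then $G^TVG=2\ln4-(4/q)\operatorname{Re}J$ is bounded. The Cauchy–Schwarz inequality for the form (4) gives

$$\sum_{(i,j)}\big[(Vs)_i-(Vs)_j\big]^2=\|G^TVs\|^2\le C\,s^TVs.\tag{C2}$$

*The energy is extensive.* Cover the whole lattice by dimers and make each antiparallel. This configuration has $s^TVs\le CN$, because $G^TVG$ is bounded. There are at most $2^N$ configurations, so for a suitable $C_2$ we have $s^TVs\le C_2N$ with probability at least $1-e^{-N}$. Fix such an $s$.

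*Few blocks are fully polarized.* Regard a block as a union of unit squares centered at its sites, and let $f$ be the distance to its complement. If all its spins are equal, then

$$c\ell^3\le\Big|\int f\,d\mu_s\Big|=\frac1{2\pi}\Big|\int\nabla f\cdot\nabla U_s\Big|\le\frac\ell{2\pi}\Big(\int_{\rm block}|\nabla U_s|^2\Big)^{1/2}.$$

By Eq. (4), there are at most $CN/\ell^4$ such blocks, with $C$ independent of $\ell$. A square has $r^2/\ell^2$ blocks, and $nr^2\ge N/16$. We can thus fix $\ell$ so that at most $n/100$ squares have more than half of their blocks polarized.

*Proof of (S).* In a block that is not polarized, the dimer is antiparallel with probability at least $1/(2\ell^2)$. Put $\kappa=1/(32\ell^4)$. Each remaining square has on average at least $8\kappa r^2$ antiparallel dimers. By the Chernoff bound, it has fewer than $4\kappa r^2$ with probability at most $e^{-\kappa r^2}$.

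These events are independent given $s$. More than $n/100$ of them occur with probability at most $4^ne^{-\kappa r^2n/100}$, which is below $e^{-n}$ for large $r_0$.

By Eq. (C2), at most $CN/T_1^2$ dimers have a potential difference above $T_1$. For large $T_1$, at most $n/100$ squares contain more than $\kappa r^2$ of them. This proves (S).

## Appendix D: Proof of the overlap bound

*Two measurements.* First measure all spins outside the retained dimers, and the sum $s_i+s_j$ on each retained dimer. This fixes $\delta_s$. Call a retained dimer *active* if its sum is zero, and write its spins as $(\sigma_a,-\sigma_a)$. The Laughlin state becomes proportional to

$$\exp\big(h\cdot\sigma+\tfrac12\sigma^TJ\sigma\big),$$

with a complex vector $h$ and with $J$ given by Eq. (C1). Changes of branch or ordering only produce powers of $i\sigma_a\sigma_b$, which are products of one-body phases. Comparing with Eq. (5) shows that

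$$|\operatorname{Re}(h+J\sigma)_a|\le C\quad\text{on soft dimers}.\tag{D1}$$

Write $\sigma=(x,y)$ for the $A$ and $B$ variables. Let $J^{\rm in}$ consist of the $AA$ and $BB$ blocks of $J$. Choose a constant $\lambda$ such that $\Lambda=\lambda+2\operatorname{Re}J^{\rm in}\ge0$. The second measurement has Kraus operators proportional to $e^{-|\xi-\Lambda^{1/2}\sigma|^2/4}$, with a real vector $\xi$ as outcome. It is a measurement version of the Hubbard–Stratonovich decomposition into product measures used in Ref. [19].

These operators factorize between $A$ and $B$, and they cancel the real couplings inside each. Let $o$ denote all outcomes and random choices. The normalized state after both measurements is

$$\psi_o(x,y)\propto e^{i\theta_A(x)+i\theta_B(y)}\exp\big(h'\cdot\sigma+x^TJ_{AB}\,y\big),\qquad h'=\operatorname{Re}h+\tfrac12\Lambda^{1/2}\xi,$$

with real $\theta_A$ and $\theta_B$. Define the fields $H=h'+\operatorname{Re}(J-J^{\rm in})\sigma$. Given $o$ and $y$, the $x_a$ are independent with weights $e^{2H_ax_a}$, and the same holds with $x$ and $y$ interchanged.

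*Many fields are bounded.* All measurements are diagonal. The joint law of $(o,\sigma)$ is therefore obtained by sampling $s$ from $|\psi|^2$ and setting $\xi=\Lambda^{1/2}\sigma+\zeta$, with $\zeta$ an independent standard Gaussian vector. Thus

$$H=\operatorname{Re}(h+J\sigma)+\tfrac12\lambda\sigma+\tfrac12\Lambda^{1/2}\zeta.$$

On the event in (a), select $k=\lceil\rho r^2\rceil$ soft retained dimers in each square that has that many. Between $n$ and $2nk$ dimers are selected, independently of $\zeta$. Since $\|\Lambda\|\le C$, the sum of $(\Lambda^{1/2}\zeta)_a^2$ over them is at most $Cnk$ with probability at least $1-e^{-n}$. By Eq. (D1), at most $nk/20$ of them then have $|H_a|>T$, for a large constant $T$.

Let $\mathcal A$ be the event that all but $n/5$ of the $A$ squares contain at least $k/2$ active dimers with $|H_a|\le T$. Define $\mathcal B$ likewise. Each event fails with probability at most $\alpha+e^{-n}$. Given $o$, the event $\mathcal A$ depends only on $y$, and $\mathcal B$ only on $x$.

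*Reduction to a purity.* For fixed $o$, let $\mathcal X$ be the set of $x$ that satisfy $\mathcal B$ and $\Pr(\mathcal A\mid x,o)\ge1/2$. Markov's inequality gives $\Pr(x\notin\mathcal X)\le3\alpha+3e^{-n}$. Let $\varrho_o$ be the reduced density matrix on $A$ of the unnormalized vector $\mathbf 1_{\mathcal X}\psi_o$.

By (b), the measured $\delta_s\phi$ has Schmidt rank at most $\chi$. The sum of the $\chi$ largest eigenvalues of $\varrho_o$ is at most $(\chi\operatorname{Tr}\varrho_o^2)^{1/2}$. The normalized overlap with $\psi_o$ is therefore at most

$$\|\mathbf 1_{\mathcal X^c}\psi_o\|+(\chi\operatorname{Tr}\varrho_o^2)^{1/4}.$$

Inserting the completeness relation of the measurements in $\langle\delta_s\phi|\psi\rangle$, and applying the Cauchy–Schwarz and Minkowski inequalities, we find

$$\mathcal O(\delta_s\phi)\le\sqrt{3\alpha+3e^{-n}}+\big(\chi\sup_o\operatorname{Tr}\varrho_o^2\big)^{1/4}.\tag{D2}$$

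Fix $o$, and let $\psi_x$ be the normalized state of $B$ given $x$. For $x\in\mathcal X$ we have $\Pr(x)\le2\Pr(x,\mathcal A)$. Hence

$$\operatorname{Tr}\varrho_o^2=\sum_{x,x'\in\mathcal X}\Pr(x)\Pr(x')\,|\langle\psi_x|\psi_{x'}\rangle|^2\le2\max_{y\in\mathcal A,\ x'\in\mathcal B}\ \mathbb E_{x|y}\,|\langle\psi_x|\psi_{x'}\rangle|^2.\tag{D3}$$

*Overlaps of conditional states.* Fix $y\in\mathcal A$ and $x'\in\mathcal B$. Up to a unitary independent of $x$, the state $\psi_x$ is a product state with amplitudes proportional to $e^{u_by_b}$. Here $u=h'_B+J_{BA}x$, so that $\operatorname{Re}u_b=H_b$. Let $u'$ correspond to $x'$. The squared overlap of a single factor is

$$1-\frac{|\sinh(u_b-u_b')|^2}{\cosh(2\operatorname{Re}u_b)\cosh(2\operatorname{Re}u'_b)}.$$

If $|\operatorname{Re}u_b'|\le T$, the denominator is at most $e^{4T}\cosh(2\operatorname{Re}(u_b-u'_b))$. The squared overlap is then at most $e^{-c\,d(u_b-u'_b)^2}$, where $d(w)=\min(1,\operatorname{dist}(w,i\pi\mathbb Z))$.

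Let $K$ consist of the rows of $J_{BA}$ with $|\operatorname{Re}u'_b|\le T$. For a vector $w$ put $\mathsf d(w)^2=\sum_bd(w_b)^2$. The function $\mathsf d$ is even and subadditive, and

$$|\langle\psi_x|\psi_{x'}\rangle|^2\le e^{-c\,\mathsf d(K(x-x'))^2}.\tag{D4}$$

*Anticoncentration.* Let $x$ and $x''$ be independent samples given $y$. Put $w=K(x-x'')$ and $v=\mathbb E\|w\|^2$. At least $3n/5$ cells have at least $k/2$ dimers with bounded field in both of their squares. A bounded field implies $\operatorname{Var}x_a\ge c$, and Eq. (C1) gives $|J_{ab}|\ge c/r^2$ between the two squares of a cell. Therefore

$$v=2\sum_{a,b}|K_{ba}|^2\operatorname{Var}x_a\ge c\rho^2n.$$

Define $\Phi_1=\|w\|$ and $\Phi_2=\big(\sum_b(|w_b|-\frac12)_+^2\big)^{1/2}$. Considering $|w_b|\le1$ and $|w_b|>1$ separately shows that

$$\mathsf d(w)^2\ge\Phi_1^2-4\Phi_2^2.$$

The entries of $x-x''$ are independent, symmetric and bounded. Each row of $K$ has squared norm $O(r^{-2})$ by Eq. (C1). Hence $\mathbb E|w_b|^4\le Cr^{-2}\,\mathbb E|w_b|^2$. Since $(t-\frac12)_+\le t^2/2$, we get $\mathbb E\Phi_2^2\le v/64$ for large $r_0$.

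We now use Talagrand's inequality [20] in the following standard form. If $\Phi\ge0$ is a convex function of independent variables in $[-2,2]$, with Euclidean Lipschitz constant $\mathsf L$, then

$$\Pr\big(|\Phi-(\mathbb E\Phi^2)^{1/2}|\ge t\big)\le Ce^{-ct^2/\mathsf L^2}.$$

Both $\Phi_1$ and $\Phi_2$ are convex in $x-x''$, with Lipschitz constant $\|K\|\le C$. With probability at least $1-Ce^{-cv}$ we thus have $\Phi_1\ge\frac78\sqrt v$ and $\Phi_2\le\frac14\sqrt v$, and so $\mathsf d(w)^2\ge v/2$. Subadditivity then gives

$$\Pr\big(\mathsf d(K(x-x'))\le\tfrac13\sqrt v\big)^2\le\Pr\big(\mathsf d(w)\le\tfrac23\sqrt v\big)\le Ce^{-cv}.$$

With Eqs. (D3) and (D4), this yields $\operatorname{Tr}\varrho_o^2\le Ce^{-c\rho^2n}$. Equation (13) follows from Eq. (D2).
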